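# The Communication Complexity of Nonconvex Federated Learning with I.I.D. Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning methods save communication through local computation, partial participation and compression, often combined with adaptive server updates. How much can be saved has remained unknown, because existing lower bounds restrict the algorithm or split the data adversarially. We answer this question for smooth nonconvex learning in which each client holds $K$ i.i.d. samples and may process them in any way. Let the losses be $L$-smooth and $G$-Lipschitz on $\mathbb R^d$, with initial gap $\Delta$. When $\varepsilon$ is below the accuracy to which one client can estimate a gradient, finding an $\varepsilon$-stationary point takes $\Theta\big(\frac{L\Delta}{\sqrt K\varepsilon^2}\big)$ rounds, $\tilde\Theta\big(\frac{GL\Delta}{K\varepsilon^3}\big)$ client participations and $\tilde\Theta\big(\frac{dGL\Delta}{K\varepsilon^3}\big)$ bits. The lower bounds hold for arbitrary randomized protocols, any number of clients, and every dimension above a polylogarithmic threshold. The round bound allows messages of nearly exponential length. Given enough clients, one method with two-way compression attains all three bounds.

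## 1 Introduction

In federated learning (FL) (McMahan et al., 2017), many clients train a common model while their data stay on their devices. Communication with the server is usually the scarce resource. It is reduced in three ways: (1) *local computation*, which does more work between synchronizations; (2) *partial participation*, which contacts few clients per round; and (3) *compression*, which shortens each message.

Wang, Lin and Chen (2022) combined all three with an adaptive server optimizer. With $m$ clients, $K$ local steps and $T\ge Km$ rounds, their method FedCAMS brings the squared gradient norm down to $O(1/\sqrt{TKm})$. They left two questions open: what local work contributes, and how to compress in both directions under partial participation. Both belong to a more basic question. *How little communication can any federated method use?*

Known lower bounds do not answer it. Oracle bounds let a client evaluate a sample loss at only a few points, although a real client can reuse its data without limit. Woodworth et al. (2021) identify such reuse as a possible way around their bound. Bounds that allow unlimited local work typically impose a span or zero-respecting condition and assign functions to clients adversarially. Arjevani and Shamir (2015), working with convex losses, asked for multi-round bounds without structural conditions. They also noted that their bounds do not cover randomly partitioned data.

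In this paper, we remove both restrictions for smooth nonconvex learning. Our contributions are as follows.

- We prove that every protocol needs $\Omega(L\Delta/(\sqrt K\varepsilon^2))$ rounds when each client has $K$ i.i.d. samples. This is tight up to a constant. Unlimited local work therefore saves a factor $\sqrt K$ over gradient descent, and no adaptive rule saves more. The bound also holds for the empirical risk of randomly partitioned data.
- We prove that every protocol needs $\tilde\Omega(GL\Delta/(K\varepsilon^3))$ client participations and $\tilde\Omega(dGL\Delta/(K\varepsilon^3))$ uplink bits, even if the downlink is free.
- We show that a quantized local variance-reduction method matches all three bounds at once. Its clients keep no state, and its bits are counted in both directions.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $[N]=\{1,\dots,N\}$, and logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants. We write $\chi=L\Delta/\varepsilon^2$. Total variation distance, relative entropy and mutual information are $\mathrm{TV}$, $\mathrm{KL}$ and $I$.

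## 2 Related Work

**Federated Optimization Methods:** Adaptive server updates were introduced by Reddi et al. (2021) and combined with error feedback by Wang et al. (2022). Local versions of the SARAH and SPIDER estimators (Nguyen et al., 2017; Fang et al., 2018) were developed by Murata and Suzuki (2021) and Patel et al. (2022). Our upper bound is essentially theirs, with rounding added. The new results here are the lower bounds.

**Lower Bounds in Optimization:** Carmon et al. (2020) and Arjevani et al. (2023) determined the oracle complexity of finding stationary points. The closest distributed bounds are those of Patel et al. (2022), for zero-respecting algorithms. Huang et al. (2022) and Tyurin (2025) treat zero-respecting algorithms with prescribed classes of compressors. Lee et al. (2017) treat randomly partitioned convex problems for a restricted class of methods. Peng, Tang and Jia (2026) hide a direction in small biases of many random signs to obtain oracle bounds for individually smooth sums. We use the same device.

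Hidden paths appear in query bounds for local search and stationary points (Aldous, 1983; Bubeck and Mikulincer, 2020). Gradient descent was recently shown to be query-optimal from dimension seven (arXiv:2612.39689). Such query bounds do not apply to clients who see entire functions.

**Communication Complexity:** Our argument draws on pointer chasing (Nisan and Wigderson, 1993) and on the hide-and-seek problem of Shamir (2014). It also uses data-processing and direct-sum arguments from distributed estimation (Zhang et al., 2013; Garg et al., 2014; Braverman et al., 2016). Babichenko, Dobzinski and Nisan (2019) proved communication bounds for discrete local search with adversarially split inputs.

## 3 Proposed Method and Hard Instance

We study the problem
$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_{\xi\sim\mathcal D}\,\ell(x;\xi).$$
The loss $\ell$ is known and $\mathcal D$ is unknown. Each of $m$ clients holds $K$ independent samples from $\mathcal D$.

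A *protocol* proceeds in rounds and may use shared randomness. In each round, the server selects a nonempty set of clients based on the transcript so far. These clients simultaneously send nonempty, self-delimiting bit strings. Each string is an arbitrary function of the sender's data and the earlier transcript. A client may be selected repeatedly. Finally, the server computes an output $\hat x$ from the transcript.

We write $T$, $U$ and $B$ for worst-case bounds on the numbers of rounds, messages (*participations*) and uplink bits, with $T\le U\le B$. FedAvg, FedAdam and FedCAMS are protocols when run at finite precision, for any number of local epochs.

### 3.1 Local SPIDER with Two-Way Compression

Set
$$\eta=\frac{\varepsilon}{20L},\qquad H=\lfloor\sqrt K\rfloor,\qquad E=\Big\lceil\frac{G}{L\eta\sqrt K}\Big\rceil,\qquad R=\Big\lceil\frac{40\chi}{H}\Big\rceil .$$
Rounding at precision $e$ means taking a nearest point of $(e/\sqrt d)\mathbb Z^d$. Every transmitted point is rounded at precision $L\eta^2/G$. Every transmitted gradient or gradient difference is rounded at precision $L\eta/(E+1)$.

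**Algorithm 1.** Set $x_0=0$. Draw $(r^*,k^*)$ uniformly from $\{0,\dots,R-1\}\times\{0,\dots,H-1\}$. For $r=0,\dots,R-1$:

1. If $E$ divides $r$, then $E^2$ new clients receive $x_r$ and return their mean gradients there. The server sets $g_r$ to the average reply.
2. Otherwise, $E$ new clients receive $x_r,x_{r-1}$ and return their means of $\nabla\ell(x_r;\xi)-\nabla\ell(x_{r-1};\xi)$. The server adds the average reply to $g_{r-1}$ to obtain $g_r$.
3. One new client receives $y_0=x_r$ and $u_0$, the rounding of $g_r$. For $k=0,\dots,H-1$, it takes a batch $\mathcal B_k$ of $H$ unused samples and computes (with $0/0=0$)
$$y_{k+1}=y_k-\eta\frac{u_k}{\|u_k\|},\qquad u_{k+1}=u_k+\frac1H\sum_{\xi\in\mathcal B_k}\big(\nabla\ell(y_{k+1};\xi)-\nabla\ell(y_k;\xi)\big).$$
4. This client returns $x_{r+1}$, the rounding of $y_H$. If $r=r^*$, it also returns $\hat x$, the rounding of $y_{k^*}$.

Each client takes part once and uses only the vectors sent to it. No client state has to be kept synchronized.

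### 3.2 The Relay Instance

The lower bounds use one family of problems, defined in Appendix B.1. It hides a sequence of codewords $v_1,\dots,v_N$, and every approximate stationary point reveals $v_N$. It has two main features.

**Weakly Marked Pointers:** A sample contains a cell of random signs for every position $t$ and codeword $u$. Only the cells $(t,v_t)$ are biased, and their biases encode $v_{t-1}$ and $v_{t+1}$. With a bias of order $1/\sqrt K$, no client can locate these cells alone. Together the clients can read any given cell, but there are too many cells to pool them all.

**A Relay of Rewards:** The objective must decrease by order $N$ along the path. A standard chain stores this decrease in $N$ separate blocks. Masking all those blocks would inflate the sample gradients by a factor $\sqrt N$. We instead reuse $O(\log N)$ blocks, called registers, of geometrically growing size. A clock coordinate passes the accumulated decrease from small registers to large ones, on a recursive schedule reminiscent of Bennett's (1989) pebbling. This keeps both the gradient bound and the dimension polylogarithmic in $N$.

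## 4 Complexity Analysis

We use the following assumptions.

**Assumption 4.1 (Smoothness).** For every $\xi$, the gradient $\nabla\ell(\cdot;\xi)$ is $L$-Lipschitz.

**Assumption 4.2 (Bounded Gradient).** For all $x$ and $\xi$, $\|\nabla\ell(x;\xi)\|\le G$.

**Assumption 4.3 (Bounded Gap).** $f(0)-\inf f\le\Delta$.

These imply the assumptions that Wang et al. (2022) place on the objective, with local variance at most $G^2$ and no heterogeneity. A protocol is *$\varepsilon$-accurate* if $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ on every problem satisfying them. Throughout, for a small universal constant $c_0$, we assume
$$1\le G/\varepsilon\le c_0\chi,\qquad K\log^3\chi\le c_0G^2/\varepsilon^2. \tag{1}$$
For fixed $L,G,\Delta,K$, this holds for all sufficiently small $\varepsilon$. The second condition says that one client cannot estimate a gradient to accuracy $\varepsilon$ in the worst case.

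### 4.1 Upper Bound

**Theorem 4.4.** If $m\ge CGL\Delta/(K\varepsilon^3)$, Algorithm 1 is $\varepsilon$-accurate, with
$$T=O\Big(\frac{L\Delta}{\sqrt K\varepsilon^2}\Big),\qquad U=O\Big(\frac{GL\Delta}{K\varepsilon^3}\Big).$$
It sends $O\big(\frac{dGL\Delta}{K\varepsilon^3}\log\chi\big)$ bits, counting both directions.

### 4.2 Lower Bounds for All Protocols

**Rounds:** We first allow any number of clients to speak in every round.

**Theorem 4.5.** Let $d\ge C\log\chi\cdot\log(B\chi)$. For every $m$ and every protocol with at most $B$ bits and
$$T\le c\,\frac{L\Delta}{\sqrt K\varepsilon^2},$$
there is a problem satisfying Assumptions 4.1–4.3 on which $\|\nabla f(\hat x)\|\ge4\varepsilon$ with probability at least $0.9$.

*Remark 4.6.* The theorem permits $B$ as large as $\exp(cd/\log\chi)/\chi$. Some limit is necessary, since otherwise the clients could upload their data. Together with Theorem 4.4, it shows that the value of local work is set by the amount of local data. One pass over the samples attains the factor $\sqrt K$, and further passes improve the worst case by at most a constant.

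**Corollary 4.7.** Suppose also that $m\ge C\log^3\chi\cdot\log(B\chi)$. Let $\hat f$ be the empirical risk of all $mK$ samples. For every protocol as in Theorem 4.5, there is a problem satisfying Assumptions 4.1–4.3 on which, with probability at least $0.9$, both $\hat f(0)-\inf\hat f\le2\Delta$ and $\|\nabla\hat f(\hat x)\|\ge2\varepsilon$.

**Participations and Bits:** We next allow any number of rounds.

**Theorem 4.8.** Let $\iota=\log(Bd\chi)$, and suppose that $d\ge C\iota^2$ and $K\iota^5\le cG^2/\varepsilon^2$. For every $m$, every $\varepsilon$-accurate protocol with at most $U$ participations and $B$ bits satisfies
$$U\ge\frac{c}{\iota^4}\cdot\frac{GL\Delta}{K\varepsilon^3},\qquad B\ge\frac{c}{\iota^6}\cdot\frac{dGL\Delta}{K\varepsilon^3}.$$

**Corollary 4.9.** Fix $a\ge3$, and assume the conditions of Theorems 4.4 and 4.8 with $B=(d\chi)^a$. If at most $n$ clients participate per round, the least number of rounds of an $\varepsilon$-accurate protocol with at most $B$ bits is
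$$\tilde\Theta\Big(\frac{L\Delta}{\sqrt K\varepsilon^2}+\frac{GL\Delta}{nK\varepsilon^3}\Big),$$
where powers of $\log(d\chi)$ are hidden.

*Remark 4.10.* Up to logarithms, the speedup in $n$ is linear until $n\approx G/(\sqrt K\varepsilon)$ and then stops. Messages of $b\ll d$ bits force about $d/b$ times as many participations. This applies to top-$k$, sketching and every other compressor, with or without error feedback.

## 5 Conclusions and Future Work

We determined the rounds, participations and bits needed for smooth nonconvex federated learning with i.i.d. data. The round bound is tight up to a constant. The other two are tight up to logarithms, and one method attains all three.

Our results do not cover clients with $K\gg G^2/\varepsilon^2$ samples. The upper bound also needs enough clients and identically distributed data. The lower bounds apply to every model of heterogeneity that includes the i.i.d. case, but the additional cost of heterogeneity remains to be determined in this model.

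## A Proof in Section 4.1

### A.1 Proof of Theorem 4.4

**Estimation error:** Points are rounded by at most $L\eta^2/G\le\eta$, so $\|x_r-x_{r-1}\|\le2\sqrt K\eta$. Since the last execution of step 1, the error $u_k-\nabla f(y_k)$ has accumulated rounding errors and martingale differences. The rounding errors total at most $L\eta$. The martingale has second moment at most
$$\frac{G^2}{E^2K}+E\cdot\frac{4KL^2\eta^2}{EK}+H\cdot\frac{L^2\eta^2}{H}\le6L^2\eta^2.$$
Hence $\mathbb E\|u_k-\nabla f(y_k)\|\le3.5L\eta$.

**Descent:** Smoothness gives
$$f(y_{k+1})\le f(y_k)-\eta\|\nabla f(y_k)\|+2\eta\|u_k-\nabla f(y_k)\|+L\eta^2/2.$$
Rounding $y_H$ raises $f$ by at most $L\eta^2$. Rounding the output changes its gradient by at most $L\eta$. Summing over the $RH$ steps,
$$\mathbb E\|\nabla f(\hat x)\|\le\frac{\Delta}{\eta RH}+9.5L\eta\le\varepsilon .$$

**Cost:** By (1), $R=O(\chi/\sqrt K)$ and $E=O(G/(\varepsilon\sqrt K))=O(R)$. Thus $T=2R$ and $U\le\lceil R/E\rceil E^2+R(E+1)=O(RE)$.

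Every transmitted vector has norm at most $\chi^{O(1)}$ times its precision. The unit ball has volume at most $(5/\sqrt d)^d$, so there are $\chi^{O(d)}$ possible lattice points. Each participation involves $O(1)$ vectors and therefore $O(d\log\chi)$ bits. ∎

## B Proofs in Section 4.2

### B.1 Construction

Fix integers $J,p\ge1$ and a bias $\delta\in(0,1/2]$.

**Schedule:** Define words $\omega_0=(0)$ and $\omega_j=(j,\omega_{j-1},\omega_{j-1},j)$. The word $\omega_J$ has $N=3\cdot2^J-2$ letters. Its $t$-th letter $j(t)$ is the *level* of position $t$. Put $j(t)=J$ for integers $t\notin[N]$. Adjacent levels differ by at most one.

Call the copies of $\omega_j$ produced by the recursion *$j$-blocks*. For $j\ge1$, the last position of a $j$-block is the *heir* of three positions: the first position of that block, and the last positions of its two $(j-1)$-blocks. Every $t\in[N-1]$ has exactly one heir $h(t)>t$, whose level is $j(t)$ or $j(t)+1$. Put $h(N)=\infty$.

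Let $\rho_j=\max\{2^{j/2},2^j/J\}$ and $r_t=\rho_{j(t)}$. Adjacent radii $r_t$ differ by a factor of at most two. Their sum over a $j$-block is at most
$$\sum_{i=0}^j2^{j-i+1}\big(2^{i/2}+2^i/J\big)\le11\cdot2^j.$$

**Clock functions:** Define knots by $\tau_0=0$ and $\tau_{t+1}=\tau_t+r_t$ for $t\in\mathbb Z$. Let $\theta_t$ be the piecewise linear function equal to $1$ at $\tau_t$ and $0$ at the other knots. Then $\sum_t\theta_t=1$. Set
$$a_t=\int\theta_t=\frac{r_{t-1}+r_t}2,\qquad \Theta_t(\tau)=\frac1{a_t}\int_{-\infty}^\tau\theta_t,\qquad\Theta_\infty=0 .$$
We have $\Theta_t\ge\Theta_{t+1}$. This is clear outside $(\tau_t,\tau_{t+1})$, and on that interval the difference is concave.

Define weights $W_t$, rewards $w_t$ (for $t\in[N]$) and envelopes $e_t$ by
$$W_t=a_t+\sum_{s:\,h(s)=t}W_s,\qquad w_t=W_t(\Theta_t-\Theta_{h(t)})\ge0,\qquad e_t=\Theta_{t-2}-\Theta_{t+2}\in[0,1].$$
The envelope $e_t$ equals $1$ on $[\tau_{t-1},\tau_{t+1}]$ and vanishes outside $(\tau_{t-3},\tau_{t+3})$. If $t$ ends a block, $W_t$ is the sum of $a_s$ over that block. Otherwise $W_t=a_t$. Since $a_t\le1.5r_t$,
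$$W_t\le17\cdot2^{j(t)}\le17\min\{r_t^2,Jr_t\},\qquad \sum_{t=1}^Nw_t=\sum_{t=1}^Na_t\Theta_t\le17\cdot2^J. \tag{2}$$

**Registers:** Let $I_t=[\tau_{t-4},\tau_{h(t)+4}]$ for $t\in[N]$, with $I_N$ unbounded on the right. At most $12$ intervals of one level share a point. This is clear at level $J$, which has two positions. At a level $j<J$, suppose $I_t$ contains a given point of $[\tau_s,\tau_{s+1})$. Then either $|t-s|\le4$ or $t<s-4\le h(t)$. In the second case, $t$ opens the $j$-block containing $s-4$, or closes one of the two $j$-blocks in the $(j+1)$-block containing $s-4$. This gives at most $9+3$ choices.

Greedy interval coloring therefore assigns each position to one of $12$ registers of its level, so that positions sharing a register have disjoint intervals. A point $x$ consists of a clock $\tau\in\mathbb R$ and a vector $z\in\mathbb R^p$ for each register. The dimension is
$$d_0=1+12(J+1)p.$$
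A register of level $j$ has normalized value $y=z/\rho_j$. We write $y_t$ for the normalized value of the register assigned to $t$.

**Profiles:** By the Gilbert–Varshamov bound, there is a code $\mathcal C\subset\{\pm p^{-1/2}\}^p$ with pairwise distances at least $1$ and $|\mathcal C|\ge e^{p/8}$. Fix smooth nonincreasing functions $\psi,\varphi,\kappa:[0,\infty)\to[0,1]$ such that:

- $\psi=1$ on $[0,1/8]$ and $\psi=0$ on $[1/4,\infty)$;
- $\varphi$ is constant near $0$, $\varphi'\le-1$ on $[1/8,1/4]$, and $\varphi=0$ on $[1/3,\infty)$;
- $\kappa=1$ on $[0,3]$ and $\kappa=0$ on $[4,\infty)$.

Fix also a smooth convex $\zeta$ with $\zeta=0$ on $[0,2]$ and $\zeta'=1$ on $[3,\infty)$. For $u\in\mathcal C$, put
$$\psi_u(y)=\psi(\|y-u\|),\qquad\varphi_u(y)=\varphi(\|y-u\|),$$
$$q_u(y)=\kappa(\|y\|)\big(200-8\|y-u\|^2\big)=\kappa(\|y\|)\big(192-8\|y\|^2+16\langle u,y\rangle\big)\ge0 .$$

**Loss:** Fix a public codeword $v_1$. A sample is an array $\xi=(\xi_{t,u})_{t\in[N],u\in\mathcal C}$. Each entry has the form $(\xi^0,\xi^-,\xi^+)\in\{\pm1\}^{1+p+p}$. Define
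$$\ell_0(x;\xi)=\delta\Phi_0(x)-\sum_{t,u}\Phi_{t,u}(x;\xi_{t,u}),$$
where
$$\Phi_0=A\Psi(\tau)-r_0e_0(\tau)q_{v_1}(y_1)+\sum_{\text{registers}}\rho_j\,\zeta(\|y\|),$$
$$\begin{aligned}\Phi_{t,u}={}&\xi^0\big[2Aw_t(\tau)\psi_u(y_t)+r_te_t(\tau)\varphi_u(y_t)\big]\\&+r_te_t(\tau)\psi_u(y_t)\sum_{\pm}\kappa(\|y_{t\pm1}\|)\Big[\xi^0\big(192-8\|y_{t\pm1}\|^2\big)+\tfrac{16}{\sqrt p}\langle\xi^\pm,y_{t\pm1}\rangle\Big].\end{aligned}$$
Here $\Psi(0)=0$ and $\Psi'=1-2\sum_{t\le0}\theta_t$. Terms with $t\pm1\notin[N]$ are omitted. The universal constant $A$ is chosen in Lemma B.1. Note that $\Phi_{t,u}$ is linear in $\xi_{t,u}$.

**Distribution:** The secrets are $v_2,\dots,v_N\in\mathcal C$. Put $v_0=v_{N+1}=v_1$. Under $\mathcal D_v$ all signs are independent. They have mean zero, except that
$$\mathbb E\,\xi_{t,v_t}=\delta\,(1,\sqrt p\,v_{t-1},\sqrt p\,v_{t+1}).$$
Write $b_t=\psi_{v_t}(y_t)$ for $t\in[N]$, and $b_0=1$. Then $\mathbb E\,\ell_0(\cdot;\xi)=\delta g_v$, where
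$$g_v=\Phi_0-2A\sum_{t=1}^Nw_tb_t-\sum_{t=1}^Nr_te_t\Big[\varphi_{v_t}(y_t)+b_t\sum_\pm q_{v_{t\pm1}}(y_{t\pm1})\Big].$$

**Lemma B.1.** For a suitable universal $A$, if $\|\nabla g_v(x)\|<1$ then $\|y_N-v_N\|<1/4$.

*Proof.* Suppose that $\|\nabla g_v(x)\|<1$.

*The registers.* Fix $t$ with $\tau\in I_t$. Every term involving $y_s$ vanishes when $\tau\notin I_s$, so no other position is using the register of $t$. As a function of this register $z=r_ty$, the objective is a constant plus
$$r_t\zeta(\|y\|)-\alpha_1\psi_{v_t}(y)-\alpha_2\varphi_{v_t}(y)-\alpha_3q_{v_t}(y).$$
Here $\alpha_1\ge0$, $\alpha_2=r_te_t$, and $\alpha_3$ is the sum of $r_se_sb_s$ over $s\in\{t-1,t+1\}\cap\{0,\dots,N\}$.

If $\|y\|\ge3$, the radial derivative in $z$ is at least $1$, because $q_{v_t}$ is radially nonincreasing there. Hence $\|y\|<3$. In this ball, each of the four terms has a nonnegative derivative in the direction $y-v_t$. Each of these derivatives, taken in $z$ along the unit direction, must then be less than $1$. This has two consequences.

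(i) If $e_t(\tau)=1$, then $b_t\in\{0,1\}$. Otherwise $\|y-v_t\|\in(1/8,1/4)$, and the $\varphi$ term contributes at least $\alpha_2/r_t=1$.

(ii) If $e_s(\tau)=b_s=1$ for a neighbor $s$ of $t$, then $b_t=1$. Otherwise $\|y-v_t\|>1/8$, and the $q$ term contributes at least $16\|y-v_t\|\,r_s/r_t\ge1$.

*The clock.* By the definition of $w_t$,
$$\partial_\tau g_v=A\Psi'-2A\sum_{t=1}^N\theta_t\beta_t+\mathcal E,\qquad \beta_t=\frac1{a_t}\Big(W_tb_t-\sum_{s:\,h(s)=t}W_sb_s\Big),$$
where $\mathcal E$ collects the derivatives of the envelopes. At most six envelopes are nonzero, and $r_t|e_t'|=O(1)$. So $|\mathcal E|\le C_1$ for a universal $C_1$ that does not depend on $A$. Set $A=C_1+1$.

If $b_t=1$ then $\beta_t\ge1$. If $b_t=0$ then $\beta_t\le0$. There are four cases.

- If $\tau\le0$, then $\partial_\tau g_v\le-A+C_1=-1$.
- If $\tau\in[\tau_0,\tau_1]$, then $b_1=1$ by (ii). Hence $\partial_\tau g_v\le A-2A(\theta_0+\theta_1)+C_1=-1$.
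- If $\tau\in[\tau_t,\tau_{t+1}]$ with $1\le t<N$, then $b_t=b_{t+1}\in\{0,1\}$ by (i) and (ii). The value $1$ gives $\partial_\tau g_v\le-1$. The value $0$ gives $\partial_\tau g_v\ge1$.
- If $\tau\ge\tau_N$ and $b_N=0$, then $\partial_\tau g_v\ge1$.

Each case contradicts $\|\nabla g_v(x)\|<1$. Hence $b_N>0$, which proves the lemma. ∎

**Lemma B.2.** There is a universal $C_2\ge1$ with the following properties. For every array $\xi$ with coordinates in $[-1,1]$, both $\ell_0(\cdot;\xi)$ and $\sum_{t,u}\Phi_{t,u}$ are $C_2$-smooth and $C_2J^{3/2}$-Lipschitz. Moreover, $|\sum_{t,u}\Phi_{t,u}|\le C_22^J$ and $g_v(0)-\inf g_v\le C_22^J$.

*Proof.* The functions are continuously differentiable, and twice differentiable when $\tau$ is not a knot. It suffices to bound their derivatives there. The bumps of distinct codewords have disjoint supports, so locally at most one $u$ contributes for each $t$. Also $|\Theta_t'|=O(1/r_t)$ and $|\Theta_t''|=O(1/r_t^2)$.

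At most six positions have $e_t\ne0$. Each corresponding term is $r_t$ times a product of bounded factors. These factors have gradients $O(1/r_t)$ and Hessians $O(1/r_t^2)$, uniformly in $p$, since $\|\xi^\pm\|\le\sqrt p$. Together these terms contribute $O(2^J)$ to the value and $O(1)$ to the gradient and Hessian.

The nonzero reward terms $w_t\psi_u(y_t)$ involve distinct registers. By (2), each has gradient $O(W_t/r_t)=O(J)$ and Hessian $O(W_t/r_t^2)=O(1)$. At most eight of them vary with $\tau$, because this requires $\theta_t\ne0$ or $\theta_{h(t)}\ne0$. The others depend locally on disjoint sets of variables. There are $O(J)$ registers, so the rewards have total gradient $O(J^{3/2})$ and total Hessian $O(1)$. By (2), their total value is $O(2^J)$.

The $\Psi$ and $\zeta$ terms have gradient $O(\sqrt J)$ and Hessian $O(1)$. Finally, $g_v(0)\le0$, $\zeta\ge0$ and $\Psi\ge-r_0\ge-2^J$. With the value bounds above, these give the gap. ∎

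**Scaling:** Put $\delta_*=12C_2\varepsilon\log^{3/2}\!\chi/G$. For $c_0$ small, (1) gives $\delta_*\le10^{-3}/\sqrt K$ and makes $\delta_*\chi$ exceed any prescribed constant. Take any $\delta\in[\delta_*,10^{-3}/\sqrt K]$ and set
$$J=\Big\lfloor\log_2\frac{\delta\chi}{16C_2^2}\Big\rfloor .$$
Then $2\le J\le2\log\chi$, $N=\Theta(\delta\chi)$ and $N\le\chi$.

For $M\le d/d_0$, place $M$ independent copies of the construction on disjoint sets of coordinates, each with its own secrets. Define
$$\ell(x;\xi)=\frac{L\lambda^2}{C_2}\sum_{l=1}^M\ell_0\big(x^{(l)}/\lambda;\xi^{(l)}\big),\qquad\lambda=\frac{4C_2\varepsilon}{L\delta\sqrt M}.$$
By Lemma B.2, this loss is $L$-smooth. Its gradient is at most $4C_2\varepsilon J^{3/2}/\delta\le G$. The gap is at most $16C_2^22^J\varepsilon^2/(L\delta)\le\Delta$. So Assumptions 4.1–4.3 hold.

Call copy $l$ *solved* if $\hat x^{(l)}/\lambda$ satisfies $\|y_N-v_N\|<1/4$. A given output does so for at most one value of $v_N$. By Lemma B.1,
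$$\|\nabla f(\hat x)\|\ge4\varepsilon\sqrt{\text{fraction of unsolved copies}}. \tag{3}$$

### B.2 Reductions and Notation

Draw all secrets independently and uniformly from $\mathcal C$. By averaging, it suffices to consider deterministic protocols. Given the secrets, the clients are i.i.d. Relabeling them in order of first selection lets us assume $m\le B$.

Given the secrets, the inputs that produce a transcript prefix form a product set $\prod_i\mathcal A_i$. The sets $\mathcal A_i$ depend only on the prefix. Conditioned on that prefix, the clients remain independent, and client $i$ is conditioned on $\mathcal A_i$.

We always choose $p\ge C_3\log(2BNM)$ for a large universal $C_3$, and we put
$$\gamma=9\delta\sqrt K\,p\le p/96 .$$

Consider one copy. A client's *cell* $X_{t,u}$ consists of the entries $\xi_{t,u}$ of its $K$ samples. Let $\nu$ be the uniform law on a cell. The cell $X_{t,v_t}$ has a density with respect to $\nu$ that depends only on $v_{t-1},v_{t+1}$. By Lemma C.1, we replace it with a density $\mu_t\in[e^{-\gamma},e^\gamma]$ that depends on the same two secrets. Over all clients and copies, this changes any probability by at most $2BNMe^{-2p}\le0.01$.

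For $S\subseteq[N]$, let $P_v^S$ be the following law of one client's input. The cells are independent. The cell $X_{t,v_t}$ has density $\mu_t$ for $t\in S$, and all other cells are uniform. The input may also contain an independent component whose law does not depend on $v$. Observe that **$P_v^{[k]}$ depends only on $v_1,\dots,v_{k+1}$.**

### B.3 Proof of Theorem 4.5

Take $M=1$, $\delta=10^{-3}/\sqrt K$ and $p=\lceil C_3\log(2B\chi)\rceil$. The assumption on $d$ gives $d\ge d_0$. Since $N=\Theta(\chi/\sqrt K)$, a small $c$ gives $T\le N-2$.

Apply Lemma C.3 with $S=[N]$ and $k_r=r$. The first $r-1$ simulated rounds depend only on $v_1,\dots,v_r$, so their law is its own reference law. The complete simulated transcript is independent of $v_N$.

The original protocol therefore solves the copy with probability at most $1/|\mathcal C|+0.02+0.01\le0.04$. Averaging over $v$ and applying (3) proves the theorem. ∎

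### B.4 Proof of Corollary 4.7

Use the same instance, and let $\bar\xi$ be the mean of all $mK$ samples. It has at most $e^{3p}$ coordinates. Put $\varrho=\delta/(2C_2J^{3/2})$. Hoeffding's inequality gives
$$\Pr\big(\|\bar\xi-\mathbb E\xi\|_\infty>\varrho\big)\le2\exp(3p-mK\varrho^2/2)\le0.01,$$
because $K\delta^2=10^{-6}$ and $m\ge CJ^3p$.

The loss is affine in $\xi$. Outside this event, Lemma B.2 applied to $(\bar\xi-\mathbb E\xi)/\varrho$ shows that $\|\nabla\hat f-\nabla f\|\le2\varepsilon$ and $|\hat f-f|\le\Delta/2$ everywhere. Combine this with the bound $0.04$ from Appendix B.3 and average over $v$. ∎

### B.5 Proof of Theorem 4.8

Take $\delta=\delta_*$ and $p=\lceil C_3\log(2Bd\chi)\rceil$. The hypotheses give $d\ge d_0$ and $\gamma\le1$. Moreover,
$$\frac N{\gamma^2}=\Theta\Big(\frac{\chi}{\delta_*Kp^2}\Big)\ge\frac c{\iota^4}\cdot\frac{GL\Delta}{K\varepsilon^3}. \tag{4}$$

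**Bounding $U$:** Take $M=1$, and regard each message as a separate round. Let $n_0=\lceil1/(14\gamma^2)\rceil$, and suppose that $U\le(N-2)n_0$. We apply Lemma C.3 with $S=[N]$ and $k_r=\lceil r/n_0\rceil$.

Fix $r$ and put $k=k_r$. Define the reference law by running the simulation, but using $P_v^{[k-1]}$ in the earlier rounds $r'$ with $k_{r'}=k$. There are at most $n_0-1$ such rounds. This law depends only on $v_1,\dots,v_k$.

In each modified round, the conditional likelihood ratio of the simulated law to the reference law lies in $[e^{-2\gamma},e^{2\gamma}]$ and has mean one. Its variance is at most $\sinh^2(2\gamma)\le14\gamma^2$. The full ratio thus has second moment at most $(1+14\gamma^2)^{n_0-1}\le3$, as the lemma requires.

All $k_r$ are at most $N-2$, so the simulated transcript is independent of $v_N$. The original protocol solves the copy with probability at most $0.04$. By (3), it is not $\varepsilon$-accurate. Hence $U>(N-2)n_0$, and (4) gives the first bound.

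**Bounding $B$:** Take $M=\lfloor d/d_0\rfloor\ge cd/\iota^2$. Let $V$ denote all secrets and $\Pi$ the transcript. By (3), an $\varepsilon$-accurate protocol solves an expected fraction of at least $3/4$ of the copies. Fix its randomness so that this remains true. After the replacement in Appendix B.2, the fraction is at least $0.74$. So at least $0.48M$ copies are each solved with probability at least $1/2$. Call these copies good.

Fix a good copy $l$ and a position $t\in[N-1]$. In the *broken experiment*, make the cell $X_{t,v_t}$ of copy $l$ uniform for every client. Let $\Pi'$ be the resulting transcript.

Condition on the secrets of the other copies, and treat their cells as the independent component of each input. Apply Lemma C.3 with $S=[N]\setminus\{t\}$ and $k_r=t$ for all $r$. The simulation always uses $P_v^{[t-1]}$, which depends only on $v_1,\dots,v_t$. Thus the simulated law is its own reference law, and the simulated transcript is independent of $v_N$. The broken experiment solves copy $l$ with probability at most $0.03$.

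It follows that the laws of $(V,\Pi)$ and $(V,\Pi')$ are at total variation distance at least $0.47$. Let $X_i^{l,t}$ be client $i$'s cell $(t,v_t)$ in copy $l$. Pinsker's inequality and Lemma C.4, applied conditionally on $V$, give
$$0.4\le\mathrm{KL}\big((V,\Pi)\,\|\,(V,\Pi')\big)\le5\gamma^2\sum_iI(\Pi;X_i^{l,t}\mid V).$$

Given $V$, the cells $X_i^{l,t}$ are independent over all $(i,l,t)$. The sum of their mutual informations with $\Pi$ is therefore at most the entropy of $\Pi$, which is at most $B$. Summing over good copies and positions,
$$0.4\cdot0.48\,M(N-1)\le5\gamma^2B.$$
Together with (4), this gives the second bound. ∎

### B.6 Proof of Corollary 4.9

The lower bound follows from Theorems 4.5 and 4.8, since there are at most $nT$ participations. For the upper bound, split each round of Algorithm 1 into rounds with at most $n$ clients. This gives at most $2R+U/n$ rounds. The number of bits is $O(d\chi^2\log\chi)\le(d\chi)^3$. ∎

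## C Supporting Lemmas

We use the notation of Appendix B.2.

**Lemma C.1.** Let $\mu$ be the original density of a biased cell with respect to $\nu$. There is a probability density with values in $[e^{-\gamma},e^\gamma]$ within total variation distance $2e^{-2p}$ of $\mu$.

*Proof.* The variable $\log\mu$ is a sum of at most $3Kp$ independent terms $\log(1\pm\delta)$. Each term has range at most $3\delta$. Its mean is at most $\delta^2$ under the biased law and at least $-\delta^2$ under $\nu$. Since $3Kp\delta^2\le\gamma/3$, Hoeffding's inequality bounds both $\Pr_\mu(\log\mu>\gamma)$ and $\Pr_\nu(\log\mu<-\gamma)$ by
$$\exp\Big(-\frac{2(2\gamma/3)^2}{27Kp\delta^2}\Big)\le e^{-2p}.$$

Let $[\cdot]$ denote clipping to $[e^{-\gamma},e^\gamma]$. Then $\mathbb E_\nu|[\mu]-\mu|\le2e^{-2p}$. By continuity, some $\alpha>0$ satisfies $\mathbb E_\nu[\alpha\mu]=1$. Clipping is monotone, so
$$\mathbb E_\nu\big|[\alpha\mu]-[\mu]\big|=\big|1-\mathbb E_\nu[\mu]\big|\le2e^{-2p}.$$
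The density $[\alpha\mu]$ has the required properties. ∎

**Lemma C.2.** Let $2\le s\le N$ and $S\subseteq[s-1]$. Fix $v_1,\dots,v_{s-1}$. Let $\mathcal A$ be a set of inputs with $P^\emptyset(\mathcal A)\ge e^{-\beta}$. Let $Y$ be a function of the input with at most $2^B$ values on $\mathcal A$. If the remaining secrets are uniform, then
$$\mathbb E_v\,\mathrm{TV}\big(P_v^{S\cup\{s\}}(Y\mid\mathcal A),\,P_v^S(Y\mid\mathcal A)\big)\le e^{3\gamma}\sqrt{\frac{2(\beta+N\gamma+B)}{|\mathcal C|}} .$$

*Proof.* The law $Q=P_v^{S\setminus\{s-1\}}$ depends only on the fixed secrets, and $Q(\mathcal A)\ge e^{-\beta-N\gamma}$. Write $Q'=Q(\cdot\mid\mathcal A)$, $Z=X_{s-1,v_{s-1}}$ and $X=(X_{s,u})_{u\in\mathcal C}$. Under $Q$, the array $X$ has law $\nu^{\mathcal C}$ and is independent of $Z$.

Relative entropy with respect to a product measure is superadditive. With the chain rule, this gives
$$\begin{aligned}\sum_u\mathbb E_{Q'}\mathrm{KL}\big(Q'(X_{s,u}\mid Z,Y)\,\|\,\nu\big)&\le\mathbb E_{Q'}\mathrm{KL}\big(Q'(X\mid Z,Y)\,\|\,\nu^{\mathcal C}\big)\\&=\mathbb E_{Q'}\mathrm{KL}\big(Q'(X\mid Z)\,\|\,\nu^{\mathcal C}\big)+I_{Q'}(X;Y\mid Z)\\&\le\log\frac1{Q(\mathcal A)}+B.\end{aligned}$$
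Let $\epsilon_u=\mathrm{TV}\big(Q'(Z,Y,X_{s,u}),\,Q'(Z,Y)\otimes\nu\big)$. By the inequalities of Pinsker and Jensen, the average of $\epsilon_u$ over $u$ is at most $\sqrt{(\beta+N\gamma+B)/(2|\mathcal C|)}$.

Now fix all of $v$. Let $\mu'=\mu_{s-1}$ if $s-1\in S$, and $\mu'=1$ otherwise. The two laws in the statement are the normalizations of
$$F(o)=\mathbb E_{Q'}\big[\mu'(Z)\,\mu_s(X_{s,v_s})\,\mathbf 1_{Y=o}\big],\qquad F'(o)=\mathbb E_{Q'}\big[\mu'(Z)\,\mathbf 1_{Y=o}\big].$$
Since $\mathbb E_\nu\mu_s=1$, the value $F'(o)$ equals the first expectation taken under $Q'(Z,Y)\otimes\nu$. Hence $\|F-F'\|_1\le2e^{2\gamma}\epsilon_{v_s}$. Also $\|F'\|_1\ge e^{-\gamma}$. The normalized laws are within total variation distance
$$\|F-F'\|_1/\|F'\|_1\le2e^{3\gamma}\epsilon_{v_s}.$$
Averaging over $v_s$ proves the lemma. ∎

**Lemma C.3.** Fix $S\subseteq[N]$ and $k_1,k_2,\ldots\in[N]$, and let the secrets be uniform. In the *real* process, each client's input has law $P_v^S$. In the *simulated* process, the messages $Y_i$ of round $r$ are drawn independently from
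$$P_v^{S\cap[k_r]}(Y_i\mid\mathcal A_i),$$
where $\prod_i\mathcal A_i$ is the product set of the current prefix.

Suppose that each $r$ has a *reference law* for the first $r-1$ rounds with two properties:

1. It depends on $v$ only through $v_1,\dots,v_{k_r}$.
2. For every $v$, the simulated law of these rounds has a density with respect to it whose second moment is at most $3$.

Then the real and simulated laws of $(v,\Pi)$ are within total variation distance $0.02$.

*Proof.* All laws $P_v^S$ have the same support, so the simulation is well defined and produces valid transcripts.

Put $\beta=B+N\gamma+5$. Call a prefix *regular* if $P^\emptyset(\mathcal A_i)\ge e^{-\beta}$ for every $i$. This property does not depend on $v$. There are at most $2^B$ transcripts. So, except with probability $0.01$, the real transcript has conditional probability at least $2^{-B}/100$ given $v$. In that case all its prefixes are regular, because $P^\emptyset\ge e^{-N\gamma}P_v^S$.

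Given $v$ and a regular prefix of $r-1$ rounds, let $D_r$ be the total variation distance between the real and simulated laws of round $r$. Set $D_r=0$ if the prefix is not regular or the protocol has stopped.

Draw the prefix from the reference law. Given the prefix and $v_1,\dots,v_{k_r}$, the later secrets are independent and uniform. For each of the at most $B$ speakers, add the elements of $S\setminus[k_r]$ in increasing order and apply Lemma C.2 at each step. Since $\gamma\le p/96$ and $|\mathcal C|\ge e^{p/8}$,
$$\mathbb E_{\rm ref}D_r\le\epsilon_0:=BN\sqrt{4B+4N\gamma+10}\;e^{-p/32}.$$
As $D_r\le1$, the Cauchy–Schwarz inequality gives $\mathbb E_{\rm sim}D_r\le\sqrt{3\epsilon_0}$.

Use the same $v$ in both processes, and couple each round optimally while the prefixes agree. The probability that they first differ in round $r$, after a regular prefix, is at most $\mathbb E_{\rm sim}D_r$. There are at most $B$ rounds. The processes therefore differ with probability at most $0.01+B\sqrt{3\epsilon_0}$. This is at most $0.02$ when $p\ge C_3\log(2BN)$ and $C_3$ is large. ∎

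The last lemma is a form of the distributed data-processing inequality (Zhang et al., 2013; Braverman et al., 2016). We include its proof.

**Lemma C.4.** Let the clients have independent inputs with laws $P_i$, and let $X_i$ be a component of input $i$. Let $P_i'$ have density $g_i(X_i)\in[e^{-\gamma},e^\gamma]$ with respect to $P_i$, where $\gamma\le1$. Let $\Pi$ and $\Pi'$ be the transcripts of a deterministic protocol under $\prod_iP_i$ and $\prod_iP_i'$. Then
$$\mathrm{KL}(\Pi\,\|\,\Pi')\le5\gamma^2\sum_iI(\Pi;X_i).$$

*Proof.* All expectations are under $\prod_iP_i$. Let $R_i=\mathbb E[g_i(X_i)\mid\Pi]$. Each transcript corresponds to a product set, so the likelihood ratio of $\Pi'$ to $\Pi$ is $\prod_iR_i$.

We have $\mathbb ER_i=1$ and $R_i\ge1/e$. For $x\ge1/e$, $-\log x\le1-x+(x-1)^2$. Therefore
$$\mathrm{KL}(\Pi\,\|\,\Pi')=-\sum_i\mathbb E\log R_i\le\sum_i\mathbb E(R_i-1)^2 .$$
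The range of $g_i$ has length at most $3\gamma$, so $|R_i-1|\le3\gamma\,\mathrm{TV}\big(P(X_i\mid\Pi),P(X_i)\big)$. Pinsker's inequality gives $\mathbb E(R_i-1)^2\le4.5\gamma^2I(\Pi;X_i)$. Summing over $i$ proves the lemma. ∎
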